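# On the Cost of Relevant Alternatives: Near-Optimal Learning of Fixed-Weight Nested Logit Trees

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A nested logit model uses a tree to describe which items compete with one another. Benson, Kumar, and Tomkins studied the version in which every node has a fixed weight. They recovered the tree on $n$ items from about $n^2$ choices, assuming that every violation of the independence of irrelevant alternatives is large enough to detect on three items.

We determine, up to logarithmic factors, how many choices are needed to learn this model with no assumption on its tree or weights. For every $3\le k\le n$, we give a polynomial-time algorithm that observes $\tilde O(n^2/(k\epsilon^2))$ choices from adaptively selected slates of at most $k$ items. With high probability, it returns a model of the same kind that is within total variation distance $\epsilon$ of the truth on every slate. For small $\epsilon$, we show that $\Omega(n^2/(k\epsilon^2))$ choices are necessary, even for a known binary tree.

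In particular, with unrestricted slates $\tilde O(n/\epsilon^2)$ choices suffice. Up to logarithmic factors, this is the cost of learning a multinomial logit.

**Keywords:** discrete choice; nested logit; sample complexity

## 1. INTRODUCTION

In a *discrete choice* problem, a user is shown a slate of alternatives and picks one. We would like to predict her choice on all slates after experimenting with as few users as possible.

If the ratio of two items' probabilities never depends on the rest of the slate, then the *independence of irrelevant alternatives* (IIA) holds and choices follow a multinomial logit. This case is well understood. Chierichetti et al. [5] showed that $\Theta(n\log n/\epsilon^2)$ choices are necessary and sufficient to predict every slate to within $\epsilon$, and that slates of size two are enough.

When similar items cannibalize one another, a standard remedy is to arrange them in a tree of *nests*. Benson, Kumar, and Tomkins [2] asked how to learn this tree from data. In their model, the user descends the tree and selects among the available branches according to fixed weights. Their algorithm uses $O(n^2\log n)$ choices when the tree is *well-separated*, meaning that a third item changes the preference between two others either not at all or by at least a constant. They also proved a quadratic lower bound for deterministic algorithms that query triples.

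As an example of what separation leaves out, consider a user who passes $n$ niche restaurants on the way to her usual one. Each tempts her with probability about $1/n$. This is a nested logit of depth $n$. On any three items its IIA violations have size $O(1/n)$, so it is far from well-separated. Yet the niche restaurants together win a constant share of her business, so a predictor cannot ignore them. A general tree can mix such faint effects with strong ones at every depth.

In this paper, we show that neither separation nor a quadratic number of choices is needed. Our contributions, all for the fixed-weight model of [2], are the following.

(i) We give a polynomial-time algorithm that learns any such model to error $\epsilon$ on all slates from $\tilde O(n^2/(k\epsilon^2))$ choices on adaptively selected slates of size at most $k$, for any $3\le k\le n$. The output is itself a weighted tree. For $k=n$, the number of choices is near-linear.

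(ii) We prove a lower bound that matches up to logarithmic factors for every such $k$ and all small $\epsilon$. It holds when the tree is known, so in the worst case the unknown tree costs only logarithmic factors. It also shows that slate size matters here, although it does not for the multinomial logit.

The algorithm has three steps. We first find an order of the items in which every nest is an interval and no item is much preferred to an earlier one (Section 3). Such an order can be found even when the nests cannot. We then learn how the rest of the tree looks from each item (Section 4). These $n$ *views* can contain quadratically many numbers, but they can be assembled from shared pieces of total size $O(n\log n)$. Finally, we fit a single tree to all the views (Section 5).

## 2. PRELIMINARIES

### 2.1 Nested logit

Throughout, a *nested logit* is the model of [2, Section 2.3], also called a hierarchical logit. It is a rooted tree whose leaves are the $n$ items. Every internal node has at least two children, and every non-root node $v$ has a weight $w_v>0$. We identify a node with its set of leaves.

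Given a nonempty slate $S$, the user starts at the root. She repeatedly moves to a child that meets $S$, with probability proportional to its weight, until she reaches a leaf. Let $P_S$ be the distribution of that leaf. Unlike in McFadden's model [9], the weight of an available nest does not depend on which of its items are offered.

The restriction of a nested logit to a subset of the items is again a nested logit. Also, adding an item to a slate never raises the probability of another item.

### 2.2 The learning problem

A learner repeatedly selects a slate $S$ and observes one independent *choice* drawn from $P_S$. Its output $\hat P$ has *error* $\max_S\mathrm{TV}(P_S,\hat P_S)$, where $S$ ranges over slates of all sizes. The notation $\tilde O$ hides a fixed power of $\log(n/(\epsilon\delta))$.

**THEOREM 2.1.** *Let $3\le k\le n$ and $\epsilon,\delta\in(0,1/2)$. There is an adaptive algorithm that, for every fixed-weight nested logit on $n$ items, observes $\tilde O(n^2/(k\epsilon^2))$ choices from slates of size at most $k$ and outputs a fixed-weight nested logit whose error is at most $\epsilon$ with probability at least $1-\delta$. It runs in time $\mathrm{poly}(n,1/\epsilon,\log(1/\delta))$.*

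**THEOREM 2.2.** *Let $2\le k\le n$ and $0<\epsilon\le1/800$. Suppose an adaptive algorithm observes at most $Q$ choices from slates of size at most $k$, and has error at most $\epsilon$ with probability at least $2/3$ on every fixed-weight nested logit on $n$ items. Then $Q=\Omega(n^2/(k\epsilon^2))$. This holds even for one known binary tree, and even if the output may be any family of distributions.*

The output tree in Theorem 2.1 need not be the true tree. This is unavoidable, since different trees can give arbitrarily close choice probabilities.

### 2.3 Blocks and levels

Fix an item $c$. For each proper ancestor $v$ of $c$, the children of $v$ that do not contain $c$ are *blocks* of $c$, and together they form a *level*. A level is *higher* if it is closer to the root. The *weight of a block $B$ seen from $c$* is $r_c(B)=w_B/w_u$, where $u$ is the sibling of $B$ containing $c$. For $x\in B$ we put $r_c(x)=r_c(B)$. This is the odds of $x$ in the slate $\{c,x\}$.

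Let $c\in S$, and let $R_\ell$ be the total weight of the blocks in level $\ell$ that meet $S$. If $x\in S$ lies in a block $B$ of level $\ell$, then

$$
\frac1{P_S(c)}=\prod_{\ell'}(1+R_{\ell'}),\qquad
\frac{P_S(x)}{P_S(c)}=r_c(B)\,P_{S\cap B}(x)\prod_{\ell'<\ell}(1+R_{\ell'}). \tag{1}
$$

We call $P_{S\cap B}(x)$ the *share* of $x$. For disjoint sets $X,Y$, we write $o(X:Y)=P_{X\cup Y}(X)/P_{X\cup Y}(Y)$. The least common ancestor of $i$ and $j$ is $\mathrm{lca}(i,j)$.

### 2.4 Estimation

Let $K=n/k$, so that $(k-2)/n\ge1/(3K)$. The *cost* of a procedure is the number of choices it observes.

By Bernstein's inequality, for $a,b\in(0,1]$ we can estimate a probability $p$ to within $ap+b$ at cost $\tilde O(1/(ab))$. One sample serves polynomially many events on the same slate. The same bound holds for a ratio of two probabilities on a slate, provided that the denominator is $\Omega(1)$ and $b=O(a)$.

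The algorithm makes polynomially many estimates and draws fresh samples at each step. By a union bound, all the estimates meet their guarantees with probability at least $1-\delta/2$, and we assume from now on that they do. The algorithm stops with an arbitrary output if it exceeds its budget.

## 3. ORDERING THE ITEMS

An order of the items is *good* if every node is an interval and $r_i(j)\le2$ whenever $i$ precedes $j$. We find one by splitting around a pivot, as in [2, 6]. The difference is that we identify only the blocks whose weight is moderate.

### 3.1 Blocks of moderate weight

**LEMMA 3.1.** *Let $c,x,y$ be distinct items with $r_c(x)\in[1/5,5]$. At cost $\tilde O(1)$ we can decide whether $y$ lies in a strictly lower level of $c$ than $x$.*

PROOF. Let $p$, $q$, and $p'$ be the probabilities of $x$ in $\{x,c\}$, $\{x,y\}$, and $\{x,y,c\}$. Let $t=\max(p,q)$. If $y$ is strictly lower, then $p=q=p'$, so $t-p'=0$.

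Otherwise, either $x$ is nested with one of the other two items and $p'=pq$, or the three items form a star and $p'=pq/(p+q-pq)$. In both cases $1/p'\ge1/t+z$, where $z=1/p-1$. Hence
$$t-p'\ge\frac{t^2z}{1+tz}\ge\frac{p^2z}{1+pz}\ge\frac{p(1-p)}2=\Omega(1).$$
Estimates of constant accuracy distinguish the two cases. □

**LEMMA 3.2.** *Given $m$ items in one level of $c$, all with weights in $[1/5,5]$, we can partition them by block at cost $\tilde O(mK)$.*

PROOF. Split the items into two halves, partition each half recursively, and keep one representative of each class. It remains to find the *partners*, that is, the pairs of representatives that lie in the same block. Cut both lists into batches of $\lfloor(k-1)/2\rfloor$ items, the last possibly smaller. Consider each pair $X,Y$ of batches, one from each list.

For $S=\{c\}\cup Z$ with $Z\subseteq X\cup Y$, Equation 1 shows that $P_S(c)\ge1/(1+5|Z|)$ and that the share of $x$ is $P_S(x)/(r_c(x)P_S(c))$. So all shares can be estimated to within $0.05$ at cost $\tilde O(|Z|)$. An item with no partner in $Z$ has share $1$. Of two partners in $Z$, one has share at most $1/2$.

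Take $Z=X\cup Y$ and mark the items with estimated share at most $0.6$. Every pair of partners contains a marked item, and every marked item has true share at most $0.65$. Number $Y$ in binary. For each bit, let $Z$ consist of $X$ and the items of $Y$ in which that bit is one. The share of a marked $x\in X$ then reveals that bit of its partner. Treat the marked items of $Y$ symmetrically.

There are $O((1+m/k)^2)$ pairs of batches, each costing $\tilde O(\min(m,k))$. This totals $\tilde O(mK)$, and the recursion adds a logarithmic factor. □

### 3.2 A sorting algorithm

**PROPOSITION 3.3.** *With probability at least $1-\delta/2$, we can find a good order at cost $\tilde O(nK)$.*

PROOF. To order a set $A$, work in the restriction to $A$ and pick a uniformly random pivot $c\in A$. For each other item $x$, compute an estimate $\hat r(x)$ such that $\hat r(x)$ and $r_c(x)$, both truncated to $[1/5,5]$, agree to within $1\%$.

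Sort the items with $\hat r\in[1/4,4]$ by level using Lemma 3.1, and partition them by block using Lemma 3.2. Give each class the estimate of one representative. Call the class *central* if this estimate lies in $[1/3,3]$. A central class is an entire block, because all items of a block have the same weight. Every remaining item has $r_c(x)>2.9$ or $r_c(x)<1/2.9$, and its estimate tells us which. Let $A^+$ and $A^-$ be these two sets, each of which is a union of blocks. Recursively order $A^+$, $A^-$, and each central block.

The blocks in $A^+$ and $A^-$ are intervals of the recursive orders. If $x$ lies in a higher level than $y$, then $r_y(x)=r_c(x)$. Since the recursive orders are good, $A^+$ is therefore listed from high levels to low, and $A^-$ from low levels to high.

To the left of $c$, place $A^+$ and the central blocks with $\hat r>1$, from high levels to low. To the right of $c$, place the other blocks, from low levels to high. Within a level, blocks of $A^+$ come first, central blocks follow by decreasing $\hat r$, and blocks of $A^-$ come last. All recursive orders are preserved. To insert a central block into $A^+$ or $A^-$, we only need to know which items are strictly lower than it. Binary search with Lemma 3.1 finds them.

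The ancestors of $c$ are intervals by construction, and the other nodes are intervals by induction. Now let $x$ precede $y$. If they belong to the same recursive call, then $r_x(y)\le2$ by induction. Otherwise there are three cases.

- If they share a level or one of them is $c$, then $r_x(y)=r_c(y)/r_c(x)<1.1$, where we put $r_c(c)=1$.
- If $x$ is higher, then it lies left of $c$, and $r_x(y)=1/r_c(x)<1.1$.
- If $y$ is higher, then it lies right of $c$, and $r_x(y)=r_c(y)<1.1$.

So the order is good.

**Complexity analysis.** A call costs $\tilde O(|A|K)$, excluding recursion. Consider the leaf order obtained by listing the children of every node by decreasing weight. In this order, each recursive subproblem lies entirely on one side of $c$. So with probability at least $1/2$, all subproblems have size at most $3|A|/4$. By a Chernoff bound and a union bound over items, the recursion depth is $O(\log(n/\delta))$ with probability at least $1-\delta/2$. □

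## 4. WHAT DOES AN ITEM SEE?

From now on, the items are numbered $1,\dots,n$ in a good order. The *blocks* and *levels* of $s$ now refer only to the blocks to the right of $s$. These blocks are intervals that partition $(s,n]$. They appear in nondecreasing order of level, and each has weight at most $2$.

We use three parameters:
$$\gamma\approx\frac{\epsilon}{C_1\log^4(n/\epsilon)},\qquad \Lambda=\lceil\log_2(32n/\gamma)\rceil,\qquad \eta=C_0\gamma\Lambda\lceil\log_2n\rceil .$$
Here $\gamma$ is rounded down to a power of two, $C_0$ is a large integer constant, and $C_1$ is a much larger constant. Thus $\eta\log^2n$ is at most an arbitrarily small constant times $\epsilon$.

### 4.1 Views

Let $s=\min S$. A choice from $S$ can be generated by passing through the levels of $s$ from high to low. At level $\ell$, the user *exits* to each block $B$ that meets $S$ with probability $r_s(B)/(1+R_\ell)$, and otherwise continues. After an exit to $B$, she starts again with the slate $S\cap B$. If she never exits, she chooses $s$. The *exit distribution* of $S$ is the distribution of the outcome of one pass, which is either a block or $s$.

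A *view* for $s$ is a list of disjoint *groups* in nondecreasing order of level. Each group is a set of true blocks of $s$ from a single level. A listed block has an estimate $\hat r_s(B)>0$, and we put $\hat r_s(B)=0$ for unlisted blocks. The view is *$\lambda$-accurate* if:

**(V1)** $\sum_B\big(|\hat r_s(B)-r_s(B)|-\lambda r_s(B)\big)_+\le\lambda$, where the sum is over all blocks of $s$.

**(V2)** In each level, after removing at most one group, the remaining groups have total true weight at most $\lambda$.

A view has its own exit distributions, obtained by using groups in place of levels and estimates in place of weights.

**LEMMA 4.1.** *Suppose a view for $s$ is $\lambda$-accurate, with $\lambda\le1$. Then for every slate with minimum $s$, its exit distribution is within total variation distance $6\lambda$ of the true one.*

PROOF. We use two facts. First, multinomial distributions with weights $(1,r_1,r_2,\dots)$ and $(1,r'_1,r'_2,\dots)$ are within $\sum_i|r_i-r'_i|/(1+\sum_ir_i)$ of each other.

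Second, consider two processes that either exit or continue at each of a sequence of stages. Suppose their distributions at stage $t$ are within $x_t+\lambda'e_t$, where $e_t$ is the probability that the first process exits there, given that it arrives. Then their outcomes are within $\sum_tx_t+\lambda'$. This follows by coupling stage by stage, since $\sum_t\Pr(\text{the first process reaches }t)\,e_t\le1$.

We pass from the true process to the view in three steps: give the unlisted blocks weight zero, split the levels into groups, and replace weights by estimates. By (V1) and the two facts, the first and third steps each move the distribution by at most $2\lambda$.

For the second step, fix a level and count only blocks that meet the slate. Let $H$ be the weight of the exceptional group in (V2), and let $h\le\lambda$ be the weight of the other groups. Let $Z=\prod_G(1+\text{weight of }G)$, over the groups $G$ of the level. Then $Z\le(1+H)(1+h+h^2)$. After splitting, each outcome of the level has at least $(1+H+h)/Z$ times its earlier probability. The distance at this stage is therefore at most
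$$\frac{Z-(1+H+h)}{1+H+h}\le2\lambda\,\frac{H+h}{1+H+h}.$$
By the second fact, this step also moves the distribution by at most $2\lambda$. □

### 4.2 A test for cannibalization

In a good order, an IIA violation may be tiny in absolute terms, but the following relative effect is always either zero or large.

**OBSERVATION 4.2.** *Let $i<j$, and let $X$ be a nonempty set of items after $j$. Put $o_0=o(X:j)$ and $o_1=o(X:\{i,j\})$. If $X$ is disjoint from $\mathrm{lca}(i,j)$, then $o_1=o_0$. If $X\subseteq\mathrm{lca}(i,j)$, then $o_1\le\frac23o_0$.*

PROOF. The first claim holds because $\mathrm{lca}(i,j)$ is available in both slates. For the second, let $u$ be the child of $\mathrm{lca}(i,j)$ containing $j$, and scale its weight to $1$. The child containing $i$ has weight $w\ge1/2$. Let $R$ be the weight of the later children that meet $X$, and let $q=o(X\cap u:j)$. Then $o_0=(1+q)(1+R)-1$, and
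$$o_1=\frac{R+q/(1+q)}{w+1/(1+q)}=\frac{o_0}{1+w(1+q)}\le\frac23\,o_0.\qquad\square$$

**LEMMA 4.3.** *Let $i<j$ and $s\in\{i,j\}$. Let $G$ be a set of blocks of $s$ that all start after $j$. Suppose their weights have estimates that are correct within a factor of $2$ and sum to at least $\gamma$. There is a procedure $\mathsf{Test}(i,j,G)$, of cost $\tilde O(K/\gamma)$, that returns* `INSIDE` *if all these blocks lie in $\mathrm{lca}(i,j)$, and* `OUTSIDE` *if all are disjoint from it.*

PROOF. Take blocks by decreasing estimate until either $k-2$ have been taken or their estimates sum to at least $\gamma$. Let $X$ be the set of their first items. Their true total weight $R$ lies in $[\gamma/(6K),10]$.

By Equation 1, $o_1\le o(X:s)\le e^R=O(1)$. The chosen blocks are also blocks of $j$, and $r_j\ge r_s/2$ on them. Hence $o_0\ge R/2$. Let $p_0=o_0/(1+o_0)$ and $p_1=o_1/(1+o_1)$ be the probabilities of $X$ in the two slates. Then $p_0=\Omega(\gamma/K)$. By Observation 4.2, $p_1=p_0$ in the outside case, while in the inside case
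$$p_1/p_0\le(2/3+o_1)/(1+o_1)=1-\Omega(1).$$
It suffices to estimate both probabilities with a small constant $a$ and with $b$ a small constant times $\gamma/K$. □

Call a group *heavy* if its estimates sum to at least $\gamma$, and *light* otherwise. Let $G$ be a heavy group for $s$, and let another group start at an item $j$ before all of $G$. Then $\mathsf{Test}(s,j,G)$ returns `INSIDE` exactly when the two groups share a level. We call this the *level test*.

### 4.3 Learning a window

A *window* is an interval $(c,c+m]$ with $1\le c\le n-m$, where $m$ is a power of two that divides $c$. The windows have total length $O(n\log n)$. Every interval $(s,n]$ is a disjoint union of $O(\log n)$ windows. A block *belongs* to a window if its first item lies in the window.

**LEMMA 4.4.** *At cost $\tilde O(mK/\gamma^2)$ we can compute a view for $c$, listing only blocks that belong to the window $(c,c+m]$, such that:*

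*(a) every unlisted block that belongs to the window has weight at most $\gamma/(8m)$;*

*(b) every listed block has $|\hat r_c-r_c|\le\min\{\gamma(r_c+1/m),\ r_c/100\}$;*

*(c) each level has at most $\Lambda$ groups, of which at most one is heavy.*

PROOF. Write $r=r_c$, $m=2^D$, and $f_S(x)=P_S(x)/P_S(c)$. We run stages $\tau=2,1,1/2,\dots$ as long as $\tau>\gamma/(8m)$, so there are at most $\Lambda$ stages. We maintain the invariant that when stage $\tau$ begins, every block of the window that has not been found has weight at most $\tau$. This gives (a).

**Detecting blocks.** We want to examine many items on one slate, but items in the same block cannibalize each other. We avoid this by working from coarse positions to fine ones.

The *rank* of position $c+t$, for $1\le t\le m$, is the exponent of $2$ in $t$. The *cell* of a position $p$ of rank $i<D$ is the open interval $(p-2^i,p+2^i)$. Each endpoint of this cell is $c$ or a position of higher rank. The one position of rank $D$ has cell $(c,n]$. Cells of equal rank are disjoint. Put
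$$\beta=\frac1{48(D+1)},\qquad\zeta=3\beta\tau,\qquad z=\max\Big\{1,\ \min\big\{\lfloor(k-1)/2\rfloor,\lfloor\beta/\tau\rfloor\big\}\Big\}.$$
We process the ranks $i=D,\dots,0$ in turn and prove the following claim by induction. Its case $i=0$ restores the invariant.

> After rank $i$, every unfound block that contains a position of rank at least $i$ has weight less than $\tau/2-2i\zeta$.

Offer the positions of rank $i$ that lie in unfound blocks, in batches of at most $z$, each batch together with $c$. For $p$ in a batch, the other items have total weight at most $(z-1)\tau\le\beta$. By Equation 1, $f_S(p)\le r(p)e^\beta\le r(p)+2\beta\tau$. If the block of $p$ lies within its cell, then also $f_S(p)\ge r(p)$. Estimate $f_S(p)$ to within $\beta\tau$, and *accept* $p$ if the estimate is at least $\tau/2-(2i+1)\zeta$.

If $r(p)\ge\tau/2-2(i+1)\zeta$, then by induction the block of $p$ contains no position of higher rank, so it lies within the cell of $p$. This has two consequences. Every $p$ with $r(p)\ge\tau/2-2i\zeta$ is accepted. And every accepted $p$ has $r(p)\ge\tau/2-2(i+1)\zeta\ge3\tau/8$, so its block lies within its cell. The claim follows once we find the blocks of the accepted positions.

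**Finding their endpoints.** We run binary searches in all the cells in parallel. In one step, each accepted $p$ has a probe $q\ne p$ in its cell, and we must decide whether $q$ lies in the block of $p$. If $q$ lies in a block already found, the answer is no. If $q$ lies beyond the window, which happens only at rank $D$, we first estimate $r(q)$ with $a=1/10$ and $b=\tau/10$, and answer no if the estimate exceeds $2\tau$. All remaining probes have weight $O(\tau)$, and those in the window have weight at most $\tau$.

Take the pairs $(p,q)$ in batches of at most $z$. Let $S_1$ consist of $c$ and the $p$'s, let $S_2$ consist of $c$ and the $q$'s, and let $S_3=S_1\cup S_2$. Consider
$$\Phi=f_{S_1}(p)+f_{S_2}(q)-f_{S_3}(p)-f_{S_3}(q).$$
Suppose $p$ and $q$ lie in different blocks. Then the block of $p$ contains no probe, and the block of $q$ contains no accepted position. Passing to $S_3$ preserves both shares and can only increase the products in Equation 1, so $\Phi\le0$. If instead they share a block, then that block contains no other item of $S_3$, and $\Phi\ge(2-e^{2\beta})r(p)\ge\tau/3$. Estimating each term to within $\tau/30$ decides the question.

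Every slate above has $P_S(c)=\Omega(1)$ and costs $\tilde O(1/\tau)$. Each step uses $O(1+m/z)$ slates, and $1/z=\tilde O(1/k+\tau)$. Since $1/\tau<8m/\gamma$, all the stages together cost $\tilde O(mK/\gamma)$.

**Grouping.** The blocks found in stage $\tau$ have weights in $[3\tau/8,\tau]$. Let $x<y$ be the first items of two that are consecutive among them. Apply Observation 4.2 with $i=c$, $j=x$, and $X=\{y\}$, noting that $o_0\le2$. If the levels differ, then $o_0=o_1$. If they agree, then $o_0=r(y)/r(x)\ge3/8$, so $o_0-o_1\ge1/8$. Thus at cost $\tilde O(m)$ we can form one group for each stage and level.

**Estimating weights.** Offer the first items of the blocks of stage $\tau$ in batches of at most $\max\{1,\min\{k-1,\lfloor1/\tau\rfloor\}\}$, each batch together with $c$. By Equation 1, $r(x)=P_S(x)/P_S(Y)$, where $Y$ consists of $c$ and the items of $S$ in levels below $x$. The grouping step tells us $Y$, and $P_S(Y)\ge e^{-2}$.

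Estimate this ratio with $a=\gamma/2$ and $b=10^{-4}\gamma\max(\tau,1/m)$. Since $r(x)\ge3\tau/8$ and $\tau>\gamma/(8m)$, this gives (b). There are $O(1+m/k+m\tau)$ batches, each costing $\tilde O(\min(1/\tau,m)/\gamma^2)$. The total is $\tilde O(mK/\gamma^2)$.

**Merging.** Sort all the groups by first item. Apply the level test to each heavy group and the preceding heavy group, and merge them if they share a level. This takes at most $m$ tests and gives (c). □

### 4.4 Sharing a window

We now show that every item to the left of a window can reuse its view at little cost. Let $s<c$, $v=\mathrm{lca}(s,c)$, and $\rho=r_s(c)\le2$. Call a block of $c$ *hidden*, *tied*, or *visible* according as its parent is below $v$, equal to $v$, or above $v$. All blocks in a group have the same type, and the three types appear in this order.

The blocks of $s$ that belong to $(c,c+m]$ are exactly the tied and visible blocks of $c$ that belong to it. We have $r_s=\rho\,r_c$ on tied blocks and $r_s=r_c$ on visible blocks.

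**LEMMA 4.5.** *Given the view from Lemma 4.4 and an item $s<c$, at cost $\tilde O(K/\gamma^2)$ we can compute a view for $s$ of the following form. It consists of at most one tied group, which is heavy, followed by some of the visible groups, unchanged. Its estimates are correct within a factor of $2$. Summing over the blocks of $s$ that belong to the window,*
$$\sum_B\big(|\hat r_s(B)-r_s(B)|-O(\gamma)\,r_s(B)\big)_+=O(\gamma\Lambda).$$

PROOF. **Visible groups.** Make each heavy group a *chunk*. Cut each maximal sequence of light groups, from left to right, into chunks of estimated weight in $[\gamma,2\gamma)$, leaving a remainder of estimated weight less than $\gamma$. On a chunk $G$, $\mathsf{Test}(s,c,G)$ returns `OUTSIDE` if all its blocks are visible and `INSIDE` if none is.

Add imaginary chunks at the left and right ends, answering `INSIDE` and `OUTSIDE` respectively. Binary search finds consecutive chunks $G$ and $G'$ with answers `INSIDE` and `OUTSIDE`. Then no group before $G$ is visible, and every group after $G'$ is. Keep the groups after $G'$, and keep $G'$ too if it is a heavy group.

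All kept groups are visible. The test is exact on a heavy group, so every visible heavy group is kept. The visible groups that we lose have estimated weight less than $5\gamma$ in total.

**The tied group.** Let $H$ be the last heavy group that was not kept. If there is none, we skip this step. By (c), if any heavy group is tied, it is $H$. Let $R$ be the weight of $H$ seen from $c$.

For $1\le t\le t_{\max}=\min(|H|,k-2)$, let $X_t$ consist of the first items of the $t$ blocks of $H$ with the largest estimates. Let $R_t$ be their weight seen from $c$, and put $O_t=o(\{c\}\cup X_t:s)$. Then
$$O_t=\rho\ \text{ if $H$ is hidden},\qquad O_t=\rho(1+R_t)\ \text{ if $H$ is tied}.$$
In both cases $O_1\le4$ and $0\le O_{t+1}-O_t\le2$. We run a binary search with a constant-accuracy test that distinguishes $O_t\le4$ from $O_t\ge6$. It finds a $t$ such that $O_t\le6$ and either $O_t\ge2$ or $t=t_{\max}$. If $t=t_{\max}$, then (b) gives
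$$1+R\le4K(1+R_t). \tag{2}$$

Compute an estimate $\hat O_t$ with $a=\gamma$ and $b=\gamma/K$. If $\hat O_t<100\gamma/K$, discard $H$. In this case $t=t_{\max}$, so a tied $H$ has weight $\rho R\le4KO_t=O(\gamma)$ seen from $s$.

Otherwise, $\hat O_t$ is within $2\%$ of $O_t$. Estimate $o(c:s)$ and $o(X_t:s)$ with the same accuracy. Their sum is $2O_t$ if $H$ is hidden and $O_t$ if $H$ is tied, so we learn which case holds. If $H$ is hidden, discard it.

If $H$ is tied, let $\hat R_t$ be the estimated weight of $X_t$. Set $\hat\rho=\hat O_t/(1+\hat R_t)$ and $\hat r_s(B)=\hat\rho\,\hat r_c(B)$ for $B\in H$. These estimates are correct within a factor of $2$. By (b), $|\hat R_t-R_t|\le\gamma(1+R_t)$. Therefore
$$|\hat\rho-\rho|=O(\gamma)\Big(\rho+\frac1{K(1+R_t)}\Big)=O(\gamma)\Big(\rho+\frac1{1+R}\Big),$$
where the last step uses either $O_t\ge2$ or Equation 2. Using (b) again,
$$|\hat r_s(B)-r_s(B)|=O(\gamma)\Big(r_s(B)+\frac{r_c(B)}{1+R}+\frac1m\Big).$$
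The last two terms sum to at most $2$ over $B\in H$. Keep $H$ if it is still heavy under the new estimates. Otherwise discard it, losing weight at most $2\gamma$.

The only other omissions are light tied groups and blocks unlisted by Lemma 4.4. By (a), (c), and $\rho\le2$, they have total weight $O(\gamma\Lambda)$ seen from $s$. □

### 4.5 Assembling the views

**PROPOSITION 4.6.** *At cost $\tilde O(nK/\gamma^2)$ we can compute an $\eta$-accurate view for every item $s$, with all listed estimates correct within a factor of $2$. Moreover:*

*(a) the unlisted blocks have total weight at most $2\eta$;*

*(b) a level with no heavy group has total weight at most $3\eta$;*

*(c) the block starting at $s+1$ is listed if its weight exceeds $\gamma/8$.*

PROOF. Apply Lemma 4.4 to every window. For each $s$, split $(s,n]$ into $O(\log n)$ windows. The first has $c=s$, and we use its view directly, which gives (c). Apply Lemma 4.5 to the other windows and concatenate the results. Then apply the level test to each tied group and the preceding heavy group, and merge them if they share a level. The cost is as claimed. Summing the errors over the windows gives (V1), if $C_0$ is large enough.

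Fix a level of $s$, and consider the window to which its first block belongs. Either this window has $c=s$, or the level is visible there. So this window contributes at most $\Lambda$ groups to the level, of which at most one is heavy.

In each later window to which a block of the level belongs, $c$ itself lies in the level, so the level is tied. Such a window contributes at most one group. That group is heavy, and it is merged with the level's earlier heavy group if there is one.

Hence each level has at most one heavy group, and its light groups weigh at most $2\gamma\Lambda\le\eta$. This proves (V2). Part (a) follows from (V1), and (b) follows from (a) and the bound on light groups. □

## 5. RECOVERING A NESTED LOGIT TREE

Different views may omit different blocks and disagree about weights. We now reconcile them in one tree $\hat T$. We use throughout the fact that every listed block is a node of the true tree.

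### 5.1 Finding runs of siblings

For $1\le g<n$, let $A_g$ and $B_g$ be the children of $\mathrm{lca}(g,g+1)$ that contain $g$ and $g+1$. The lowest level of $g$ consists of $B_g$ and its later siblings. Let $\mu_g$ be the total weight of this level. Call the gap $g$ *strong* if the view of $g$ has a heavy group in this level, and *weak* otherwise. By Proposition 4.6, $\mu_g\ge\gamma/2$ for strong gaps and $\mu_g\le3\eta$ for weak gaps.

**LEMMA 5.1.** *At cost $\tilde O(nK/\gamma)$ we can identify the strong gaps, and find $A_g$ and $B_g$ for each of them.*

PROOF. If the view of $g$ has no heavy group, then $g$ is weak. Otherwise, let $G$ be its first heavy group. If $G$ starts at $g+1$, then $g$ is strong. If not, $g$ is strong exactly when $\mathsf{Test}(g,g+1,G)$ returns `INSIDE`.

Let $g$ be strong. An item $i<g$ lies in $A_g$ exactly when $\mathsf{Test}(i,g,G)$ returns `OUTSIDE`. So binary search finds $A_g$.

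If the view of $g$ lists $B_g$, we know $B_g$. Otherwise $r_g(B_g)\le\gamma/8\le\mu_g/4$, so the later siblings of $B_g$ weigh at least three times as much as $B_g$. The last item $g'$ of $B_g$ then has $A_{g'}=B_g$ and $\mu_{g'}\ge3$, so $g'$ is strong. Since $B_g$ is the largest node starting at $g+1$, it is the largest of the known sets $A_{g'}$ that start there. □

Cut the list of children of every true node at its weak gaps, and call the pieces *runs*. Lemma 5.1 reveals all runs with at least two members. The last member of a run weighs at most twice as much as any other member, and any later sibling is separated from it by a weak gap. This gives the following bound.

**OBSERVATION 5.2.** *Let $u$ be a child of $v$, and let $s\in u$. The children of $v$ that lie in runs after the run of $u$ have total weight at most $6\eta$ seen from $s$.*

### 5.2 Constructing the tree

A run is *active* if it has at least two members, or if its only member is listed in some view. We know all the active runs. We process them in increasing order of right endpoint and give each a *span*.

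Suppose the members of a run cover $[x,y]$. Let $\alpha$ be the least $s<x$ whose view lists a member of the run, or let $\alpha=x$ if there is no such $s$. While some earlier span $[\alpha',y']$ satisfies $\alpha'<\alpha\le y'<x$, lower $\alpha$ to $\alpha'$. The span of the run is $[\alpha,y]$, and its *front* is $[\alpha,x)$. The *parts* of the span are its front, if nonempty, and the members of the run. Every span has at least two parts.

**LEMMA 5.3.** *The span of a run lies within the true parent of its members. The spans of two distinct runs are either disjoint, or one lies within a part of the other.*

PROOF. Let $v$ be the parent. The initial $\alpha$ lies in $v$, because an item that has a child of $v$ as a block lies in $v$. Suppose we lower $\alpha$ using the span $[\alpha',y']$. The last member of that earlier run contains $y'\in v$ but not $x\in v$, so it is a proper descendant of $v$. Its parent lies within $v$, and by induction so does $[\alpha',y']$.

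Now take two distinct runs. If a member of one meets a member of the other, then one of these members is a proper descendant of the other. The span of the lower run then lies within the upper member, by the first claim. Otherwise the runs cover intervals $[x',y']$ and $[x,y]$ with, say, $y'<x$. If $y'<\alpha$, the spans are disjoint. If $y'\ge\alpha$, the construction ensures that $\alpha'\ge\alpha$, so the earlier span lies within the front of the later one. □

In $\hat T$, each span is a node whose children are its parts. The whole item set, and each part, becomes a *filler* node unless it is a singleton or a span. The children of a filler are the maximal spans within it and the remaining single items. By Lemma 5.3, this defines a tree whose nodes are intervals.

We give the $i$th child of a filler the weight $(\gamma/(2n))^i$. Seen from any item, the later children of all its filler ancestors then have total weight at most $\gamma$.

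### 5.3 Learning the weights

An error of $\eta$ at every node would be too large, because $\hat T$ may have depth $\Omega(n)$. We therefore fit one child of each node more carefully than the others.

The *leader* $c(I)$ of an interval $I$ is its unique item divisible by the highest power of two. Along an increasing chain of intervals, the leader changes at most $\log_2n$ times.

Let $N$ be a span and $u$ one of its parts. The parts after $u$ are true blocks of every item in $u$. For weights $\hat w$ on the parts of $N$, define
$$E(u)=\sum_{B\text{ after }u}\Big(\Big|\frac{\hat w_B}{\hat w_u}-\hat r_{c(u)}(B)\Big|-2\eta\,\hat r_{c(u)}(B)\Big)_+ .$$
Let $u^*$ be the part containing $c(N)$. We choose weights $\hat w\ge1$ such that
$$E(u)\le2\eta\ \text{ for every part }u,\qquad E(u^*)\le e_N,$$
where $e_N$ is the least nonnegative multiple of $\eta/n$ for which this is possible. After multiplying through by $\hat w_u$ and adding slack variables, this is a linear feasibility problem for each value of $e_N$.

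Write $\xi_c(B)=(|\hat r_c(B)-r_c(B)|-\eta r_c(B))_+$. By (V1), $\sum_B\xi_c(B)\le\eta$ for every item $c$.

**LEMMA 5.4.** *Such weights exist, and $e_N\le\eta/n+2\sum_{B\text{ after }u^*}\xi_{c(N)}(B)$.*

PROOF. Let $v$ be the true parent of the run. Give the members their true weights. Give the front the true weight of the child of $v$ that contains the front's leader. Scale so that all weights are at least $1$. Then $\hat w_B/\hat w_u=r_{c(u)}(B)$ whenever $B$ comes after $u$.

Since $\eta\le1/2$, the inequality $|\hat r-r|\le\eta r+\xi$ implies $|\hat r-r|\le2\eta\hat r+2\xi$. Hence $E(u)\le2\sum_{B\text{ after }u}\xi_{c(u)}(B)\le2\eta$ for every part $u$. Rounding this bound for $u^*$ up to a multiple of $\eta/n$ proves the second claim. □

### 5.4 Accuracy of the tree

Fix an item $s$. Let $N_1\subset N_2\subset\cdots$ be the spans containing $s$. Let $u_t$ be the part of $N_t$ containing $s$, and let $G_t$ be the set of parts after $u_t$. By Lemma 5.3, $G_t$ consists of true blocks of $s$ from one level. So the nonempty groups $G_t$, with estimates $\tilde r(B)=\hat w_B/\hat w_{u_t}$, form a view for $s$. We call it the *tree view*.

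**PROPOSITION 5.5.** *The tree view of every item is $O(\eta\log n)$-accurate.*

PROOF. In each true level of $s$, at most one group comes from the run that has a member containing $s$. The others come from later runs. So Observation 5.2 gives (V2).

Suppose the view of $s$ from Proposition 4.6 lists $B$. Then the run of $B$ is active and its span contains $s$, so the tree view also lists $B$. The blocks omitted by the tree view therefore have total weight at most $2\eta$.

It remains to bound the errors on listed blocks. Let $c_t=c(u_t)$. These leaders take $O(\log n)$ distinct values. At most $\log_2n$ indices have $c(N_t)\ne c_t$, and each of them has $E(u_t)\le2\eta$. The other indices have $E(u_t)\le e_{N_t}$. The groups $G_t$ are disjoint, so (V1), applied once for each distinct leader, and Lemma 5.4 give
$$\sum_t\sum_{B\in G_t}\xi_{c_t}(B)=O(\eta\log n),\qquad\sum_tE(u_t)=O(\eta\log n). \tag{3}$$
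For $B\in G_t$, let $E_B$ be its term in $E(u_t)$. The triangle inequality through $\hat r_{c_t}(B)$ gives
$$|\tilde r(B)-r_{c_t}(B)|\le4\eta\,r_{c_t}(B)+2\xi_{c_t}(B)+E_B. \tag{4}$$

We have $r_{c_t}(B)=r_s(B)$ unless $s$ and $c_t$ lie in different children of the true parent of $B$. In that exceptional case, $u_t$ is a front and the parent is $\mathrm{lca}(s,c_t)$. So for a fixed leader $c$, all exceptional blocks are children of the single node $\mathrm{lca}(s,c)$, and they lie in runs after those of both $s$ and $c$.

By Observation 5.2, these blocks have total weight at most $6\eta$ seen from either item. Replacing $r_{c_t}$ by $r_s$ in Equation 4 thus adds a total error of $O(\eta)$ per leader. Together with Equation 3, this proves (V1). □

PROOF OF THEOREM 2.1. The nodes of $\hat T$ are intervals, so its choices can also be generated by repeated exits. For a slate with minimum $s$, its exit distribution is within $\gamma$ of that of the tree view of $s$, since the two differ only by filler nodes. By Proposition 5.5 and Lemma 4.1, it is within $O(\eta\log n)$ of the true exit distribution.

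Couple the two models pass by pass. If both exit to the same block $B$, then both continue with the slate $S\cap B$. Hence $\mathrm{TV}(P_S,\hat P_S)$ is at most $O(\eta\log n)$ times the expected number of passes in the true model.

An exit to a given block has probability at most $2/3$, because the block has weight at most $2$. Each item of $S$ is reached by a unique sequence of exits. So the probability of at least $t$ exits is at most $n(2/3)^t$, and the expected number of passes is $O(\log n)$. The error is therefore $O(\eta\log^2n)$, which is at most $\epsilon$ by the choice of $C_1$.

**Complexity analysis.** By Propositions 3.3 and 4.6 and Lemma 5.1, the total cost is $\tilde O(nK/\gamma^2)=\tilde O(n^2/(k\epsilon^2))$. Every slate used has at most $k$ items. The failure probability is at most $\delta/2$ for the estimates and $\delta/2$ for the sorting depth. There are fewer than $n$ spans, and each needs $O(n)$ linear programs with rational data of polynomial size. All other steps are elementary, so the running time is polynomial. □

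## 6. A MATCHING LOWER BOUND

We return to the restaurant example from the introduction, which is a form of the random consideration rule of Manzini and Mariotti [8]. We use Assouad's method [11] and count how often each item is offered, as in lower bounds for assortment bandits [3].

PROOF OF THEOREM 2.2. Let the items be $0,\dots,m$, where $m=n-1$, and put $\Delta=400\epsilon\le1/2$. For $\theta\in\{-1,1\}^m$, let $q_j=(1+\theta_j\Delta)/(4m)$. For $j\ge1$, the node $N_j=\{0,\dots,j\}$ has two children: $N_{j-1}$ with weight $1-q_j$, and $\{j\}$ with weight $q_j$.

A choice from $S$ can be generated by tossing an independent coin of bias $q_j$ for each $j\in S\setminus\{\min S\}$. The user chooses the largest $j$ whose coin shows heads, or $\min S$ if there is none.

We first show that an accurate output reveals most of $\theta$. Let $P$ and $\hat P$ be the true and predicted distributions on the full slate, and suppose that $\mathrm{TV}(P,\hat P)\le\epsilon$. We have $q_j=P(j)/P(N_j)$ and $P(N_j)\ge5/8$. Put $\hat q_j=\hat P(j)/\hat P(N_j)$, so that $\sum_j\hat q_j\le2$. The identity
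$$(\hat q_j-q_j)P(N_j)=\hat P(j)-P(j)-\hat q_j\big(\hat P(N_j)-P(N_j)\big)$$
gives $\sum_j|\hat q_j-q_j|\le8\epsilon$.

Guess that $\theta_j$ is the sign of $\hat q_j-1/(4m)$, guessing arbitrarily if this is zero or undefined. A wrong guess implies $|\hat q_j-q_j|\ge100\epsilon/m$, so at most $m/10$ guesses are wrong. Allowing for failure with probability $1/3$, the expected fraction of wrong guesses is at most $0.4$.

Let $D_\theta$ be the distribution of the algorithm's transcript, including its random bits. Let $\theta^j$ be $\theta$ with coordinate $j$ flipped. The probabilities of guessing coordinate $j$ wrongly under $\theta$ and under $\theta^j$ sum to at least $1-\mathrm{TV}(D_\theta,D_{\theta^j})$. So for uniform $\theta$ and $j$, this distance has mean at least $0.2$. By Pinsker's and Jensen's inequalities, $\mathrm{KL}(D_\theta\,\|\,D_{\theta^j})$ has mean at least $0.08$.

A slate that omits $j$ contributes nothing to this divergence. A slate that contains $j$ contributes at most the divergence between the two versions of coin $j$. If their biases are $q$ and $q'$, this is at most $(q-q')^2/(q'(1-q'))\le4\Delta^2/m$. The slates contain at most $kQ$ items in total. By the chain rule, the mean divergence is at most $4\Delta^2kQ/m^2$. Hence $Q\ge m^2/(50k\Delta^2)=\Omega(n^2/(k\epsilon^2))$. □

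## 7. OTHER RELATED WORK

Binary trees can be recovered from $O(n\log n)$ triplet queries, as shown by Pearl and Tarsi [10]. Emamjomeh-Zadeh and Kempe [6] obtain this bound when each answer is correct with a constant probability above $1/2$, and they discuss the connection to nested logit. Implementing such an oracle with a bounded number of choices requires separation. Theorem 2.2 shows that, without separation, even a known binary tree needs quadratically many choices from triples.

Yu, Ma, and Zhao [12] identify nests from $O(\log n)$ distinct binary-coded slates, each offered repeatedly, under a general position assumption. Their model allows dissimilarity parameters. The bit-by-bit slates in Lemma 3.2 use the same coding idea. Our guarantee is different, since it bounds the total number of choices uniformly over all weights.

Aboutaleb et al. [1] search for a nesting tree by mixed-integer optimization. Kovach and Tserenjigmid [7] characterize nested choice axiomatically and identify nests by minimizing a measure of IIA violation. Cherapanamjeri et al. [4] learn a different model without IIA, the correlated probit, from three-way choices.

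Our error criterion, and the plan of sorting approximately before estimating weights, follow Chierichetti et al. [5]. A multinomial logit is a tree of depth one, so their $\Omega(n\log n/\epsilon^2)$ lower bound shows that at least one logarithmic factor in Theorem 2.1 is needed when $k=n$.

## 8. DISCUSSION AND CONCLUSIONS

For small $\epsilon$ and $3\le k\le n$, learning a fixed-weight nested logit on all slates takes $\tilde\Theta(n^2/(k\epsilon^2))$ adaptive choices from slates of size at most $k$. The quadratic barrier of [2] thus applies to the total number of items displayed, while the number of users consulted can be near-linear. For experimental design, large slates are valuable because they expose many faint effects at once.

Our results are theoretical, and we have not optimized the constants or the logarithmic factors. The algorithm assumes that choices follow the model exactly and that any slate of the permitted size can be offered. It also relies on fixed nest weights, which give Observation 4.2 its constant gap. In McFadden's model, that gap shrinks as a dissimilarity parameter approaches one. Whether near-linearly many choices suffice for that model at arbitrary depth is an interesting problem for future work.
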